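# Differential Privacy Preserves the Competitive Ratio of Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether differential privacy lowers the best competitive ratio of an online allocation problem. For large budgets, the answer is no for every class of requests. We give a black-box reduction from any $c$-competitive algorithm to a jointly private posted-price algorithm that is $(1-\gamma)c$-competitive, up to an inverse-polynomial additive term. It needs budgets of $\widetilde O(d\sqrt{\log N}/(\epsilon\gamma^4))$, where $d$ bounds the consumption of one action and $\log N$ is the description length of one rounded request. For requests of bounded size, this is polylogarithmic in the horizon and in the number of resources. The given algorithm runs only on a public, synthetic request stream. A new private learner steers that stream so that its guarantee transfers to the real users. Under local privacy, the reduction works with budgets that grow as $\sqrt T$ in the horizon $T$. Consequently, every request class has the same optimal asymptotic competitive ratio under local privacy, joint privacy and no privacy. We also show that polynomial dependence on the request size, and the $\sqrt T$ in the local model, are necessary.

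## 1 Introduction

In online allocation, $T$ users arrive one at a time and share $m$ resources with budgets $B\in\mathbb R_+^m$. User $t$ brings a menu $y_t$ of outcomes, each with a reward $f$ and a consumption vector $b$. One outcome must be chosen immediately. The benchmark is

$$\mathrm{OPT}(\mathbf y)=\max\Big\{\sum_{t=1}^T f_t:\ (f_t,b_t)\in y_t,\ \sum_{t=1}^T b_t\le B\Big\}.$$

Because budgets are shared, later allocations leak information about earlier users. Yang, Zhou, Mushsharat and Ren [1] studied this leakage for adversarial arrivals under joint and local differential privacy (JDP and LDP). With consumption scaled to $[0,1]$, their algorithms have asymptotic competitive ratio $\min_j B_j/T$. That is the right ratio when nothing is known about the requests. They also showed that JDP limits the ratio on a two-round instance with budget one.

Competitive analysis usually starts from a *class* of possible requests, and much better ratios are then available. AdWords with small bids has ratio $1-1/e$ however long the horizon is [2]. For many other classes, the optimal ratio is unknown. This suggests a sharper form of the question in [1]:

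*Is there a request class whose best competitive ratio is lowered by privacy even with large budgets? If not, how large must the budgets be?*

There are three difficulties. **(1) Arbitrary algorithms.** The algorithm to be privatized may depend discontinuously on every past request. **(2) The offline benchmark.** An optimal algorithm may need to know what the past requests could contribute to OPT, which consumption counters do not record. **(3) Dimension.** That information is a function of $m$ prices. Releasing it through a noisy histogram of requests costs a polynomial in the number of request types.

Our contributions are as follows.

- **A general reduction.** The meta algorithm GPP (Guided Posted Prices) feeds synthetic requests to any given algorithm and serves real users through prices. It inherits the competitive ratio, given a counter and a learner that meet two conditions (Theorem 3).
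- **Polylogarithmic budgets under JDP.** Our main result, Theorem 6, keeps a $1-\gamma$ fraction of any ratio with budgets $\widetilde O(d\sqrt{\log N}/(\epsilon\gamma^4))$. If each request has $k$ options using $d$ resources each, then $\log N=\widetilde O(kd)$. The guarantee is multiplicative even when OPT is far smaller than $T$.
- **No asymptotic loss under LDP.** In the asymptotic regime of [1], neither JDP nor LDP changes the optimal ratio of any class (Corollary 5). They differ in the budgets they need: LDP requires $\Omega(\sqrt T/\epsilon)$ even for one resource (Theorem 1).

## 2 Application Examples

**Advertising.** Suppose each impression has at most $k$ bidders among $m$ advertisers. Then $d=1$, and budgets of $\widetilde O(\sqrt k/\epsilon)$ times the largest bid suffice under JDP for fixed $\gamma$. This preserves the ratio $1-1/e$, the better ratios for bounded $k$ [3], and any further gain from restrictions on the bids.

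**Fixed catalogues.** Suppose each request is one of $N$ products, such as an itinerary and fare, or an inference job with a list of eligible edge servers. The best ratio depends on the whole catalogue and is known only in special cases, such as single-leg booking [4]. Whatever its value, it can be approached privately with capacities $\widetilde O(d\sqrt{\log N}/\epsilon)$.

## 3 Related Work

**Online Allocation.** Competitive algorithms are usually designed for one class at a time [2–5]. Those driven by smooth functions of consumption lend themselves to noisy counters. Others track the running offline optimum [6]. Our price rule adapts the exponential pricing of Ghuge, Singla and Wang [7], which follows a consumption plan for stochastic arrivals. Running a strategy against a simulated opponent is the idea of *control with a guide* in differential games [8], a relative of Blackwell approachability [9]. Our treatment of price scales is a form of chaining [10].

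**Differentially Private Online Algorithms.** We use tree aggregation [11, 12] for consumption. Private algorithms for many experts, including those with small-loss bounds, typically release one sampled expert per round [13, 14]. Our learner must publish its whole distribution, because the synthetic requests respond to it. Its summaries build on private multiplicative weights [15] and especially on PREM [16]. From PREM we take the ideas of merging many queries into one update and retiring the part of the data that is already well approximated. The new elements are an error bound in terms of divergence from a public distribution, and a recursion that absorbs this error.

**Private Resource Allocation.** JDP is due to Kearns et al. [17]. It has been studied for offline matching [18], convex programs [19] and packing [20, 21]. Huang and Zhu [20] show that supply of order $\sqrt m/\epsilon$ is needed for offline packing, and they also treat random arrivals. Blum et al. [22] analyze greedy play with private counters. The closest work is [1]. We know of no earlier reduction that preserves the competitive ratio of an arbitrary request class.

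## 4 Performance Metrics, Privacy Definitions and Performance Limits

**Assumption 1.** Requests come from a public class $\mathcal Y$, which may be infinite. Each $y\in\mathcal Y$ is a compact set of pairs $(f,b)\in[0,1]\times[0,1]^m$ that contains $(0,0)$. Every outcome has $\|b\|_1\le d$, where $1\le d\le m$.

This is the model of [1], rescaled, with each action identified with its outcome. Write $B_{\min}=\min_jB_j$. We assume $B_{\min}\le T$, since otherwise every user can take its best outcome. Throughout,

$$T\ge2,\quad 0<\epsilon\le1,\quad 0<\delta\le\tfrac12,\quad 0<\zeta<1,\quad 0<\gamma\le\tfrac1{10},\quad 0<\xi\le\gamma B_{\min}/T .$$

Here $\zeta$ is a failure probability, $\gamma$ is a relative error and $\xi$ is a resolution, for example $\gamma/T^2$.

**Request size.** Round every reward and consumption entry down to the grid $\{0,\xi,\xi e^\gamma,\xi e^{2\gamma},\dots\}$. A value $v$ becomes $\bar v$ with $\bar v\le v\le e^\gamma\bar v+\xi$, and a menu $y$ becomes a finite menu $\bar y$. Let $\mathcal Z=\{\bar y:y\in\mathcal Y\}$ and $N=|\mathcal Z|$.

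The grid has $n_0\le 2+\gamma^{-1}\ln(1/\xi)$ points in $[0,1]$, so always $N\le\min\{|\mathcal Y|,2^{n_0^{m+1}}\}$. If each menu has at most $k$ outcomes, each using at most $d$ resources, then $N\le(n_0(mn_0)^d)^k$.

The notation $\widetilde O$ hides factors polylogarithmic in $m,T,\log N$ and the inverses of $\epsilon,\delta,\zeta,\gamma,\xi$.

### 4.1 Performance Metrics

**Definition 1.** Let $c\in(0,1]$ and $\beta\ge0$. An online algorithm $\mathcal A$ is *$(c,\beta)$-competitive* if, on every fixed $\mathbf y\in\mathcal Y^T$, its expected consumption is at most $B$ and its expected reward is at least $c\,\mathrm{OPT}(\mathbf y)-\beta$. It may choose fractional outcomes from the convex hull of each menu.

This is all we require of the non-private algorithm. Our private algorithms choose integral outcomes, and their guarantees hold with high probability. We write $F=\sum_tf_t$ for their total reward.

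### 4.2 Privacy Definitions and Performance Limits

Call two distributions *$(\epsilon,\delta)$-close* if $P(O)\le e^\epsilon P'(O)+\delta$ for every event $O$, and vice versa.

**Definition 2.** A mechanism is *$(\epsilon,\delta)$-DP* if its outputs on any two sequences that differ in one request are $(\epsilon,\delta)$-close. An allocation algorithm is *$(\epsilon,\delta)$-JDP* if changing request $t$ leaves the joint distribution of the other users' outcomes $(\epsilon,\delta)$-close.

**Definition 3.** In an *$(\epsilon,\delta)$-LDP* algorithm, each user chooses an outcome from its own request, its own randomness and the earlier public messages. It then publishes one message. For any fixed earlier messages, the message distributions under any two requests are $(\epsilon,\delta)$-close.

Some lower bound on budgets is unavoidable. Let $\mathcal Y_d$ be the following class with $m=d$. A request is a set $S\subseteq[d]$, with outcomes $(|S'|/d,\mathbf 1_{S'})$ for $S'\subseteq S$. With integer budgets, granting every requested unit that is still available is $(1,0)$-competitive.

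**Theorem 1.** *Let $T$ be even and $\delta\le1/(8T)$, and let all budgets equal an integer $n\in[1,T/2]$. Suppose that on every input from $\mathcal Y_d$, with probability at least $0.99$, an online algorithm is feasible and earns at least $\mathrm{OPT}-n/100$.*

1. *If it is $(\epsilon,\delta)$-JDP, then $n\ge\sqrt d/(8\epsilon)$.*
2. *If it is $(\epsilon,\delta)$-LDP and $d=1$, then $n\ge\sqrt T/(4\epsilon)$.*

Since $\log_2N\le d$ here, polynomial dependence on the request size $d+\log N$ is necessary. The proof (Appendix A) uses standard methods. Part 1 adapts the reduction of [20] to a class that is solvable online without privacy.

## 5 Meta Algorithm

### 5.1 Meta Algorithm Design

The *surplus* of a request at prices $\mu\in\mathbb R_+^m$ is

$$\phi_y(\mu)=\max_{(f,b)\in y}\,(f-\mu^\top b)\in[0,1].$$

It is nonincreasing in $\mu$ and $d$-Lipschitz in $\ell_\infty$. By duality, a request contributes its surplus at the final dual prices to the fractional optimum. We learn these contributions online, with one learner for each price scale.

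**Scales.** Let $a_r=2^{-r}/\xi$ for $0\le r\le R=\lceil\log_2(d/\xi^2)\rceil$, so that $a_R\le\xi/d$. Write $\mu\vee a$ for the coordinatewise maximum with a scalar $a$. For $z\in\mathcal Z$ and $1\le r\le R$, define

$$\ell^r_z(\mu)=\frac{\phi_z(\mu\vee a_r)-\phi_z(\mu\vee a_{r-1})}{d\,a_r}\in[0,1].$$

**Experts.** Let $\mathcal G=\{e^{-i\gamma}/\xi:i=0,1,\dots\}\cap[a_R,\infty)$ and $\mathcal E=(\mathcal G\cup\{0\})^m$. Under the prior $\pi$ on $\mathcal E$, each coordinate independently takes each value of $\mathcal G$ with probability $\omega=\xi^2/(2m|\mathcal G|)$, and is otherwise zero. Thus

$$\ln(1/\pi(\mu))\le\|\mu\|_0\ln(1/\omega)+\xi^2.\tag{1}$$

For a function $u$ and a distribution $\nu$ on $\mathcal E$, write $u(\nu)=\mathbb E_{\mu\sim\nu}u(\mu)$.

> **Algorithm 1: GPP.** The inputs are a $(c,\beta)$-competitive algorithm $\mathcal A$ and a counter error bound $E\ge1$. Set $W=E/\gamma$, $p_0=\xi/(mW)$, $c'=e^{-5\gamma}c$ and $s_0=0$. In round $t$:
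>
> 1. Post the prices $p_{t,j}=p_0\exp\big((s_{t-1,j}-e^{-\gamma}\sum_{t'<t}\tilde b_{t',j})/W\big)$.
> 2. Obtain distributions $\nu_t^1,\dots,\nu_t^R$ on $\mathcal E$ from the learners. Define the score $\psi_t(y)=\phi_{\bar y}(a_0\mathbf 1)+\sum_{r=1}^Rd\,a_r\,\ell^r_{\bar y}(\nu^r_t)$.
> 3. Choose a *guide request* $\tilde y_t\in\mathcal Y$ that minimizes $\phi_y(p_t)-c'\psi_t(y)$ to within $\xi$. Let $(\tilde f_t,\tilde b_t)$ be the expected round-$t$ outcome of $\mathcal A$ on the fixed input $\tilde y_1,\dots,\tilde y_t$.
> 4. User $t$ takes an outcome $(f_t,b_t)\in y_t$ that maximizes $f-p_t^\top b$.
> 5. Privately update the estimate $s_t$ of $\sum_{t'\le t}b_{t'}$. Privately update the learners with $z_t$ and $\tilde z_t$, the roundings of $y_t$ and $\tilde y_t$.

Step 3 uses a fixed rule. For measurability, take the first suitable element of a countable set that is Hausdorff-dense among the menus with each rounding.

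The guide request is the least favorable one: it has low surplus but is predicted to add much to OPT. The real request is at least as favorable, up to $\xi$. This lets us compare the two streams without making them resemble each other.

### 5.2 Conditions for Privacy Preservation

**Theorem 2.** *If the sequence of releases in Step 5 is $(\epsilon,\delta)$-DP, then GPP is $(\epsilon,\delta)$-JDP. If these releases are local messages as in Definition 3, then GPP is both $(\epsilon,\delta)$-LDP and $(\epsilon,\delta)$-JDP.*

### 5.3 Conditions for Performance Guarantee

**Theorem 3.** *Suppose that a run of GPP satisfies the following conditions, for some $\Delta\ge1$.*

**(C1) Counting.** *For all $t$, $\|s_t-\sum_{t'\le t}b_{t'}\|_\infty\le E$.*

**(C2) Learning.** *For all $r$ and all $\mu\in\mathcal E$,*

$$\sum_t\big[\ell^r_{z_t}(\nu^r_t)-\ell^r_{\tilde z_t}(\nu^r_t)\big]\ge\sum_t\big[e^{-\gamma}\ell^r_{z_t}(\mu)-e^{\gamma}\ell^r_{\tilde z_t}(\mu)\big]-\Delta\ln\frac1{\pi(\mu)}-\xi^2 .$$

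*Suppose also that*

$$B_{\min}\ge\max\Big\{\frac{4E}{\gamma^2}\ln\frac{mTE}{\gamma\xi},\ \frac{2d\Delta}{\gamma}\ln\frac1\omega\Big\}.\tag{2}$$

*Then the run satisfies*

$$\sum_tb_t\le B\qquad\text{and}\qquad F\ge e^{-12\gamma}c\,\mathrm{OPT}(\mathbf y)-\beta-7\xi T.\tag{3}$$

Both theorems are proved in Appendix B. Summed over scales, the cost of learning a price vector $\mu$ is proportional to $\|\mu\|_1$. It is therefore absorbed by the term $\mu^\top B$ of the dual objective. This is why (2) has no polynomial factor in $m$.

## 6 Instantiated Algorithms and Performance Analysis

We describe the learner for one scale and omit the index $r$. For a set of rounds $I$, let $L_I=\sum_{t\in I}\ell_{z_t}$ and $\tilde L_I=\sum_{t\in I}\ell_{\tilde z_t}$. The function $\tilde L_I$ is public. Set $\varrho=\epsilon^2/(16\ln(1/\delta))$.

### 6.1 GPP-Local: Algorithm for JDP and LDP

User $t$ publishes $b_t$ and the indicator vector of $z_t$, adding independent Gaussian noise of variance $\sigma^2=(d+1)/\varrho$ to every coordinate. Summing the messages gives $s_t$ and a noisy histogram, and hence a linear estimate $\hat L_{<t}$ of $L_{<t}$. Use

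$$E=\sigma\sqrt{2T\ln\tfrac{2(m+N)T}{\zeta}},\qquad\Delta=\frac{2(NE+1)}{\gamma},\qquad\nu_t\propto\pi\exp\Big(\frac{e^{-\gamma}\hat L_{<t}-e^{\gamma}\tilde L_{<t}}{\Delta}\Big).$$

**Theorem 4.** *GPP-Local is $(\epsilon,\delta)$-LDP and $(\epsilon,\delta)$-JDP. There is a threshold $B_0=\widetilde O(d^{3/2}N\sqrt T/(\epsilon\gamma^2))$ such that, if $B_{\min}\ge B_0$, then (3) holds with probability at least $1-\zeta$ on every input.*

Following [1], an algorithm has *asymptotic competitive ratio $c$ in probability* if $\sup_{\mathbf y}\Pr[c\,\mathrm{OPT}(\mathbf y)-F>aT]\to0$ for every $a>0$. We also require its worst-case probability of infeasibility to vanish.

**Corollary 5.** *Fix any class $\mathcal Y$, the parameters $\epsilon,\delta$ and a vector $\rho\in(0,1]^m$, and let $B=\rho T$. The same asymptotic competitive ratios in probability are achievable under LDP, under JDP and without privacy.*

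The proofs are in Appendix C.

### 6.2 GPP-Tree: Polylogarithmic Budgets for JDP

With a trusted allocator, we replace the factor $N\sqrt T$ by $\sqrt{\log N}$. The learner summarizes dyadic blocks of rounds. It does not ask for summaries that are uniformly accurate over $\mathcal E$, since $\ln|\mathcal E|$ is at least linear in $m$. Instead, the error of a summary may grow with the divergence from the distribution used at the start of its block.

Let $H=\lceil\log_2T\rceil$, and set

$$\theta=\frac{\gamma}{40H},\quad\Lambda=2+\ln(NT),\quad\tau=\frac{\theta^2}{2\Lambda},\quad J=\Big\lceil\frac4\tau\ln(3T)\Big\rceil,$$

$$\kappa=\sqrt{\frac{\varrho}{36RHJ}},\quad\iota=\frac{\xi^2}T,\quad\zeta'=\frac{\zeta}{2RT}.$$

The procedure Summarize and its error parameter $\Delta_0$ are given in Appendix D.1. Define $\lambda_h=e^{-\gamma/2}-10\theta h$ and $\Gamma_h=4/\gamma+2h\Delta_0$. A *block of height $h$* is a dyadic interval of length $2^h$, truncated at $T$.

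> **Algorithm 2: Learn$(I,\nu)$**, for a block $I$ of height $h$.
>
> 1. If $h=0$ and $I=\{t\}$, publish $\nu_t=\nu$ and return.
> 2. Let $I_1,I_2$ be the left and right children of $I$. Run Learn$(I_1,\nu)$. If $I_2$ is empty, return.
> 3. After the last round of $I_1$, release $\hat L=\text{Summarize}(I_1,\nu)$ and set
> $$\nu'\propto\nu\exp\Big(\frac{(\lambda_{h-1}-5\theta)\hat L-e^\gamma\tilde L_{I_1}}{\Gamma_{h-1}+\Delta_0}\Big).$$
> 4. Run Learn$(I_2,\nu')$.

GPP-Tree runs Learn$([T],\pi)$ from height $H$ at every scale, and computes $s_t$ by Gaussian tree aggregation.

**Theorem 6 (Main result).** *For every class $\mathcal Y$ and every $(c,\beta)$-competitive algorithm, GPP-Tree is $(\epsilon,\delta)$-JDP. There is a threshold*

$$B_0=\widetilde O\Big(\frac{d\sqrt{\ln(2N)}}{\epsilon\gamma^4}\Big)$$

*such that, if $B_{\min}\ge B_0$, then on every $\mathbf y\in\mathcal Y^T$, with probability at least $1-\zeta$, all budgets are respected and*

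$$F\ge e^{-12\gamma}c\,\mathrm{OPT}(\mathbf y)-\beta-7\xi T.$$

**Analysis for GPP-Tree.** The proof (Appendix D) rests on two lemmas.

**Lemma 7.** *Summarize$(I,\nu)$ reads only the requests in $I$, through $J$ adaptively chosen $(6\kappa,0)$-DP mechanisms. With probability at least $1-\zeta'$, its output satisfies, for all distributions $q,q'$ on $\mathcal E$,*

$$\hat L(q)-\hat L(q')\ge(1-5\theta)L_I(q)-(1+5\theta)L_I(q')-\Delta_0\big[\mathrm{KL}(q\|\nu)+\mathrm{KL}(q'\|\nu)\big]-\iota.\tag{4}$$

*Here $\Delta_0=\widetilde O(\sqrt{\ln(2N)}/(\epsilon\gamma^3))$.*

**Lemma 8.** *If every summary satisfies (4), then (C2) holds with $\Delta=\Gamma_H$.*

The learner needs only *differences* of a summary, and for differences the additive error $\iota$ can be inverse-polynomial. The divergence terms are absorbed by lowering the learning rate slightly at each height. Their cost therefore grows with the depth of the tree, not with its number of nodes.

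## 7 Conclusion

Once budgets exceed a threshold that is polynomial in the size of one request and polylogarithmic in the size of the market, JDP preserves any competitive ratio up to a factor arbitrarily close to one. LDP does the same with larger budgets. In these regimes, one can design the competitive algorithm first and add privacy afterwards.

**Limitations and future work.** The results are information-theoretic, and we report no experiments. The reduction optimizes over $\mathcal Y$ and maintains distributions over exponentially many price vectors. Unlike the algorithms of [1], it gives no simultaneous regret guarantee for stochastic inputs. On $\mathcal Y_d$, the required budget lies between order $d^{1/2}$ and $d^{3/2}$. We do not know whether the factor $\sqrt{\log N}$ can be removed for fixed $d$.

## References

1. J. Yang, X. Zhou, M. Mushsharat, S. Ren. Online allocation with differential privacy. NeurIPS 2026. arXiv:2611.17554.
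2. A. Mehta, A. Saberi, U. Vazirani, V. Vazirani. AdWords and generalized online matching. *J. ACM*, 2007.
3. N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. ESA 2007.
4. M. Ball, M. Queyranne. Toward robust revenue management: competitive analysis of online booking. *Oper. Res.*, 2009.
5. N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.
6. Q. Lin, Y. Mo, J. Su, M. Chen. Competitive online optimization with multiple inventories: a divide-and-conquer approach. SIGMETRICS 2022.
7. R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. arXiv:2505.02963.
8. N. Krasovskii, A. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.
9. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
10. N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
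11. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
12. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ICALP 2010.
13. H. Asi, V. Feldman, T. Koren, K. Talwar. Private online prediction from experts: separations and faster rates. arXiv:2210.13537.
14. B. Li, P. Ye. Private online prediction from experts with small losses. arXiv:2610.29575.
15. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.
16. B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809.
17. M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: incentives and privacy. ITCS 2014.
18. J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. STOC 2014.
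19. J. Hsu, Z. Huang, A. Roth, Z. S. Wu. Jointly private convex programming. SODA 2016.
20. Z. Huang, X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. arXiv:1905.00812.
21. Z. Huang, X. Zhu. Scalable and jointly differentially private packing. arXiv:1905.00767.
22. A. Blum, J. Morgenstern, A. Sharma, A. Smith. Privacy-preserving public information for sequential games. ITCS 2015.
23. M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
24. J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
25. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
26. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

## A Proof of Theorem 1

**Part 1.** We use fingerprinting, as in [23]. Draw $\vartheta_1,\dots,\vartheta_d$ independently and uniformly from $[-1,1]$. Given these, draw independent $x_{ij}\in\{\pm1\}$ with mean $\vartheta_j$. User $i\le n$ requests $\{j:x_{ij}=1\}$. Let $n_j$ be the number of these users who request $j$, and let $o_j\le n_j$ be the number who receive it.

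Consider two continuations, coupled on the first $n$ rounds. The first has only empty requests. The second has $n$ requests for $[d]$, followed by empty requests. Let $o'_j$ be the number of units of $j$ given to these $n$ later users. With probability at least $0.98$ both runs succeed, and then

$$\sum_j(n_j-o_j)\le\frac{dn}{100},\qquad\sum_j(n-o_j-o_j')\le\frac{dn}{100},$$

with all summands nonnegative. Put $\hat\vartheta_j=1-2o'_j/n\in[-1,1]$ and $\bar x_j=2n_j/n-1$. It follows that

$$\mathbb E\sum_j|\hat\vartheta_j-\bar x_j|\le0.04d+0.02\cdot2d=0.08d.$$

Let $G_j(\vartheta_j)=\mathbb E[\hat\vartheta_j\mid\vartheta_j]$. Differentiating the product distribution and then integrating by parts gives

$$\mathbb E\Big[\hat\vartheta_j\sum_i(x_{ij}-\vartheta_j)\Big]=\mathbb E[(1-\vartheta_j^2)G_j'(\vartheta_j)]=2\,\mathbb E[\vartheta_j\hat\vartheta_j]\ge\tfrac23-2\,\mathbb E|\hat\vartheta_j-\bar x_j|.$$

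So $Z_i=\sum_j\hat\vartheta_j(x_{ij}-\vartheta_j)$ satisfies $\sum_i\mathbb EZ_i\ge d/2$.

Define $Z_i'$ in the same way, but compute $\hat\vartheta$ from an input in which request $i$ is independently resampled. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt d$. Both variables are bounded by $2d$ in absolute value. By JDP, $\hat\vartheta$ is $(\epsilon,\delta)$-DP in the first $n$ requests. Comparing positive and negative parts separately gives $\mathbb EZ_i\le2\epsilon\sqrt d+4d\delta$. Hence $d/2\le2n\epsilon\sqrt d+d/4$, as required.

**Part 2.** We use the local testing argument of [24]. Compare two distributions for the first $T/2$ rounds. In the first, all requests are empty. In the second, each user independently requests the resource with probability $p=n/T$. In both cases, exactly $n$ users in the second half request it. Let $o'$ be the number of these users who are served.

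In the first case, $\Pr[o'<0.99n]\le0.01$. In the second case, the first half has more than $n/50$ requests with probability at least $0.39$. For $n<50$ this follows from $1-e^{-1/2}>0.39$, and for $n\ge50$ from Chebyshev's inequality. The algorithm must also succeed on the empty continuation. So with probability at least $0.38$, it uses more than $n/100$ units in the first half. Feasibility then gives $\Pr[o'<0.99n]\ge0.37$. The two first-half transcripts therefore have total variation distance at least $0.36$.

Given any earlier messages, let $P_0$ and $P_1$ be the message distributions for an empty and a nonempty request. Clip $P_1$ to lie between $e^{-\epsilon}P_0$ and $e^\epsilon P_0$, and restore its total mass within these limits. This gives a distribution $P_1'$ within total variation $2\delta$ of $P_1$. Making this replacement in every round changes the transcript by at most $n\delta\le1/16$ in total variation. Bounding KL by $\chi^2$ gives

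$$\mathrm{KL}\big((1-p)P_0+pP_1'\,\|\,P_0\big)\le p^2(e^\epsilon-1)^2\le3p^2\epsilon^2.$$

The chain rule and Pinsker's inequality now give $0.36\le\epsilon n/\sqrt T+1/16$, which proves the claim. ∎

## B Proofs for Theorems in Section 5

### B.1 Proof of Theorem 2

Steps 1–3 depend only on earlier releases. Each user's outcome depends only on those releases and its own request. The billboard lemma (Lemma 11(a)) gives JDP. In the local case, every user can perform Steps 1–4 itself. Changing one request changes only one conditional message distribution, so the whole transcript is also $(\epsilon,\delta)$-DP. ∎

### B.2 Proof of Theorem 3

For a rounded sequence $\mathbf z$, let $\mathrm{LP}(\mathbf z)$ be the optimum with fractional outcomes. By linear programming duality,

$$\mathrm{LP}(\mathbf z)=\min_{\mu\ge0}\Big\{\sum_t\phi_{z_t}(\mu)+\mu^\top B\Big\}.$$

**Lemma 9.** *Under (2), every $\mathbf y\in\mathcal Y^T$ and its rounding $\mathbf z$ satisfy*

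$$\mathrm{LP}(\mathbf z)\ge e^{-\gamma}\mathrm{OPT}(\mathbf y)-\xi T,\qquad\mathrm{OPT}(\mathbf y)\ge e^{-3\gamma}\mathrm{LP}(\mathbf z)-\xi T.$$

*Proof.* For the first inequality, round an optimal solution down.

For the second, scale an optimal fractional solution by $e^{-3\gamma}$ and sample from it independently in each round. Replace each sampled outcome by an original outcome that rounds to it, and use $(0,0)$ with the remaining probability. The expected reward is at least $e^{-3\gamma}\mathrm{LP}(\mathbf z)$. The consumption $X_j$ of resource $j$ has mean at most $e^{-3\gamma}(e^\gamma B_j+\xi T)\le e^{-\gamma}B_j$. Hence

$$\Pr[X_j>B_j]\le\exp\big(-\gamma B_j+(e^\gamma-1)e^{-\gamma}B_j\big)\le e^{-\gamma^2B_j/3}\le\xi/m.$$

Infeasible samples thus contribute at most $\xi T$ to the expected reward. ∎

**Lemma 10.** *Under (C2) and (2),*

$$\sum_t[\psi_t(y_t)-\psi_t(\tilde y_t)]\ge e^{-2\gamma}\mathrm{OPT}(\mathbf y)-e^{5\gamma}\mathrm{OPT}(\tilde{\mathbf y})-5\xi T.$$

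*Proof.* Write $D=\sum_t\phi_{z_t}$ and $\tilde D=\sum_t\phi_{\tilde z_t}$. Let $\mu^*$ be an optimal dual solution for $\tilde{\mathbf z}$. Nonzero rounded consumption is at least $\xi$, so capping prices at $1/\xi$ changes no surplus. We may therefore assume $\mu^*\le a_0\mathbf 1$.

Form $\mu\in\mathcal E$ by setting the coordinates of $\mu^*$ below $a_R$ to zero and rounding the others up to $\mathcal G$. Then $\mu\le e^\gamma\mu^*$ and $\mu\vee a_R\ge\mu^*$. Let $\mu^r$ keep only the coordinates of $\mu$ that exceed $a_r$. Then

$$\ell^r_z(\mu^r)=\ell^r_z(\mu),\qquad\sum_{r=1}^Ra_r\|\mu^r\|_0\le2\|\mu\|_1,\qquad\sum_{r=1}^Ra_r\le1/\xi.$$

Apply (C2) at scale $r$ to $\mu^r$, multiply by $da_r$, and sum over $r$. By (1) and (2), the error terms total at most

$$2d\Delta\ln(1/\omega)\|\mu\|_1+d(\Delta+1)\xi\le\gamma\mu^\top B+\xi T,$$

where we used $d(\Delta+1)\le B_{\min}\le T$. The scales telescope, and $\phi_z(a_0\mathbf 1)\ge0$. Therefore

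$$\sum_t[\psi_t(y_t)-\psi_t(\tilde y_t)]\ge e^{-\gamma}D(\mu\vee a_R)-e^\gamma\tilde D(\mu\vee a_R)-\gamma\mu^\top B-\xi T.$$

The Lipschitz property and weak duality give $D(\mu\vee a_R)\ge\mathrm{LP}(\mathbf z)-\mu^\top B-\xi T$. Monotonicity gives $\tilde D(\mu\vee a_R)\le\tilde D(\mu^*)$. Also, $(e^{-\gamma}+\gamma)\mu\le e^{2\gamma}\mu^*$. So the right side is at least

$$e^{-\gamma}\mathrm{LP}(\mathbf z)-e^{2\gamma}\mathrm{LP}(\tilde{\mathbf z})-2\xi T.$$

Lemma 9 finishes the proof. ∎

**The guide.** The pair $(\tilde f_t,\tilde b_t)$ is a deterministic function of $\tilde y_1,\dots,\tilde y_t$ and lies in the convex hull of $\tilde y_t$. Definition 1 holds for every sequence, including the one generated in this run. Thus

$$\sum_t\tilde b_t\le B,\qquad\sum_t\tilde f_t\ge c\,\mathrm{OPT}(\tilde{\mathbf y})-\beta,\qquad\phi_{\tilde y_t}(p_t)\ge\tilde f_t-p_t^\top\tilde b_t.\tag{5}$$

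**Feasibility.** Once the real consumption of resource $j$ exceeds $e^{-\gamma}B_j+E+W\ln(T/p_0)$, condition (C1) and (5) give $p_{t,j}\ge T$ in every later round. Users have nonnegative surplus, so $b_{t,j}\le1/T$ in those rounds. The round that crosses the threshold adds at most one unit. The total consumption of $j$ is thus at most

$$e^{-\gamma}B_j+E+W\ln(T/p_0)+2\le e^{-\gamma}B_j+2W\ln(T/p_0)\le(e^{-\gamma}+\gamma/2)B_j\le B_j.$$

**Reward.** Let $p_t^\circ$ be the prices computed with exact consumption in place of $s_{t-1}$. By (C1), $e^{-\gamma}p_t\le p_t^\circ\le e^\gamma p_t$. Put $\Psi_t=W\sum_jp^\circ_{t,j}$, so that $\Psi_1=\xi$.

For $u,v\in[0,1]$, the mean value theorem and $1/W\le\gamma$ give $W(e^{(u-v)/W}-1)\le e^\gamma u-e^{-\gamma}v$. Taking $u=b_{t,j}$ and $v=e^{-\gamma}\tilde b_{t,j}$ yields

$$\Psi_{t+1}-\Psi_t\le e^{2\gamma}p_t^\top b_t-e^{-3\gamma}p_t^\top\tilde b_t.$$

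Summing gives $\sum_tp_t^\top b_t\ge e^{-5\gamma}\sum_tp_t^\top\tilde b_t-\xi$. Since $f_t=\phi_{y_t}(p_t)+p_t^\top b_t$ and $\phi\ge0$,

$$F\ge e^{-5\gamma}\sum_t\big[\phi_{y_t}(p_t)+p_t^\top\tilde b_t\big]-\xi.\tag{6}$$

The real request $y_t$ was a candidate in Step 3. Together with (5), this gives

$$\phi_{y_t}(p_t)+p_t^\top\tilde b_t\ge\tilde f_t+c'[\psi_t(y_t)-\psi_t(\tilde y_t)]-\xi.$$

Sum over $t$, and apply (5) and Lemma 10. Since $c'e^{5\gamma}=c$, the terms $\mathrm{OPT}(\tilde{\mathbf y})$ cancel. The sum in (6) is therefore at least $e^{-7\gamma}c\,\mathrm{OPT}(\mathbf y)-\beta-6\xi T$, which proves (3). ∎

## C Proofs for Results in Section 6.1

**Proof of Theorem 4.** The vector that a user perturbs has squared $\ell_2$ sensitivity at most $2d+2$. Privacy follows from Lemma 11(c) and Theorem 2.

With probability at least $1-\zeta$, every coordinate of every prefix sum of the noise has magnitude at most $E$. This gives (C1), and also $|\hat L_{<t}-L_{<t}|\le NE$ at every scale. Let $\nu_t^\circ$ be the distribution computed with $L_{<t}$ in place of $\hat L_{<t}$. It is within a factor $e^{2NE/\Delta}$ of $\nu_t$ pointwise. Since $(2+2NE)/\Delta=\gamma$, Lemma 12(b) gives

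$$\Delta\ln\mathbb E_{\nu_t^\circ}\exp\Big(\frac{e^{-\gamma}\ell_{z_t}-e^\gamma\ell_{\tilde z_t}}\Delta\Big)\le\ell_{z_t}(\nu_t)-\ell_{\tilde z_t}(\nu_t).$$

The left sides telescope to $\Delta\ln\mathbb E_\pi\exp((e^{-\gamma}L_{[T]}-e^\gamma\tilde L_{[T]})/\Delta)$. Keeping only the term for $\mu$ proves (C2). Now apply Theorem 3. ∎

**Proof of Corollary 5.** Take a non-private algorithm with asymptotic ratio $c$ in probability. Override any outcome that would exceed a budget with $(0,0)$. The result is $(c,\beta_T)$-competitive with $\beta_T=o(T)$.

Fix $\gamma$, and set $\xi=\gamma\min_j\rho_j$ and $\zeta=1/T$. Then $N$ does not depend on $T$, so Theorem 4 applies for all large $T$. With probability at least $1-1/T$, the run is feasible and $c\,\mathrm{OPT}-F\le19\gamma T+\beta_T$. Letting $\gamma$ tend to zero slowly enough gives ratio $c$ under both LDP and JDP. The converse is immediate. ∎

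## D Proofs for Results in Section 6.2

### D.1 The Summary and Proof of Lemma 7

Define

$$K=\tau J,\qquad A_0=\frac1\kappa\ln\frac{4J}{\zeta'},\qquad A_1=\frac1\kappa\ln\frac{16K}{\zeta'\iota\kappa},$$

$$A=KA_1+1+\frac{4A_0}\theta+\frac8{\theta^2},\qquad\Delta_0=\frac K\kappa+\frac{2A}\theta.$$

Since $K=O(\log T)$ and $1/\kappa=\widetilde O(\sqrt\Lambda/(\epsilon\gamma))$, the parameter $\Delta_0$ has the stated order.

Let $x\in\mathbb N^{\mathcal Z}$ be the histogram of the block, and write $L=L_I=\sum_zx_z\ell_z$. A *test* is a pair $(\mu,\chi)\in\mathcal E\times\{\pm1\}$. Each finite list $M$ of tests defines vectors $u,g\in\mathbb R^{\mathcal Z}$ as follows. The empty list has $u_z=1$ and $g_z=0$. Appending $(\mu,\chi)$ adds $\chi u_z\ell_z(\mu)$ to $g_z$, and then subtracts $u_z\ell_z(\mu)$ from $u_z$. Hence $0\le u_z\le1$ and $|g_z|\le1-u_z$.

Let $Q(M)=\frac12\prod_{(\mu,\chi)\in M}(\nu(\mu)/4)$. This is a probability distribution on lists.

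> **Algorithm 3: Summarize$(I,\nu)$.** Start with $w_z=1$, $v_z=1/N$ and $\hat x_z=0$. Repeat $J$ times:
>
> 1. Sample a list $M$ with probability proportional to $Q(M)e^{\kappa S(M)}$, where
> $$S(M)=\sum_zw_z\big[g_z(x_z-v_z)-\theta(1-u_z)(x_z+v_z)\big].$$
> 2. With the vectors $u,g$ of the sampled list, update simultaneously
> $$\hat x_z\leftarrow\hat x_z+\tau w_zu_zv_z,\qquad w_z\leftarrow w_z(1-\tau u_z),\qquad v_z\leftarrow v_z(1+\theta g_z/2)+1/N.$$
>
> Let $L'=\sum_z\hat x_z\ell_z$. Output $\hat L=\big((1-\theta)L'-A\big)_+/(1+\theta)$.

Here $v$ estimates $x$, and $w_z$ is the fraction of type $z$ that is not yet represented in the output.

**Privacy.** The coefficient of each $x_z$ in $S$ lies in $[-1-\theta,1]$, so $S$ has sensitivity at most $3$. By Lemma 11(b), each sample is $(6\kappa,0)$-DP. Everything else is postprocessing.

**Step 1: the sampled lists.** Condition on the earlier iterations. The normalizing constant $\sum_MQ(M)e^{\kappa S(M)}$ is at least $1/2$, because of the empty list. Thus $\mathbb Ee^{-\kappa S(M)}\le2$. By Markov's inequality and a union bound, with probability at least $1-\zeta'/2$,

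$$S(M)\ge-A_0\quad\text{in every iteration.}\tag{7}$$

Appending $(\mu,\chi)$ to the sampled list would increase $S$ by

$$V(\mu,\chi)=\sum_zw_zu_z\ell_z(\mu)\big[\chi(x_z-v_z)-\theta(x_z+v_z)\big].$$

It would multiply the list's probability by $\nu(\mu)e^{\kappa V(\mu,\chi)}/4$. Every nonempty list arises from exactly one such extension, so

$$\mathbb E_M\,\mathbb E_{\mu\sim\nu}\sum_\chi e^{\kappa V(\mu,\chi)}\le4.$$

Let $\bar V(\mu)$ be the average of $\max_\chi V(\mu,\chi)$ over the $J$ iterations. By Jensen's and Markov's inequalities, $\mathbb E_\nu e^{\kappa\bar V}\le8/\zeta'$ with probability at least $1-\zeta'/2$. Assume this event and (7) from now on.

The function $U=(\bar V-A_1)_+$ then satisfies $\mathbb E_\nu e^{\kappa U}\le1+\iota\kappa/(2K)$. By Lemma 12(a), for every $q$,

$$K\,U(q)\le(K/\kappa)\,\mathrm{KL}(q\|\nu)+\iota/2.\tag{8}$$

**Step 2: little data remains unrepresented.** With $0\ln0=0$, define

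$$k_z=x_z\ln(x_z/v_z)-x_z+v_z+\Lambda x_z,\qquad P=\sum_zw_zk_z.$$

We use $x_z\le T$, $v_z\ge1/N$, and the inequality $x\ln(x/v)-x+v\ge0$, applied at $v_z$ and at $v_z/2$. These give

$$\max\{\Lambda x_z,\ (\Lambda x_z+v_z)/2\}\le k_z\le2\Lambda x_z+v_z.$$

In this step, primes denote values after one iteration. Since $v_z'\ge v_z/2$, we have $k_z'\ge k_z/4$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $g_z^2\le1-u_z$, we also have

$$k_z'-k_z\le-\frac\theta2g_z(x_z-v_z)+\frac{\theta^2}4(1-u_z)x_z+\frac1N.$$

Multiply by $w_z$, sum over $z$, and use the definition of $S$:

$$\begin{aligned}\sum_zw_zk_z'&\le P-\frac\theta2S(M)-\frac{\theta^2}4\sum_zw_z(1-u_z)(x_z+v_z)+1\\&\le P+\frac{\theta A_0}2-\frac\tau4\sum_zw_z(1-u_z)k_z+1.\end{aligned}$$

The update of $w$ subtracts a further $\tau\sum_zw_zu_zk_z'\ge\frac\tau4\sum_zw_zu_zk_z$. Therefore

$$P'\le(1-\tau/4)P+\theta A_0/2+1.$$

Initially $P\le3\Lambda T$. After $J$ iterations, $P\le\Lambda+(4/\tau)(\theta A_0/2+1)$. The final weights thus satisfy

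$$\sum_zw_zx_z\le P/\Lambda\le1+4A_0/\theta+8/\theta^2.\tag{9}$$

**Step 3: pointwise error.** With the final weights, let $L^\circ=\sum_z(1-w_z)x_z\ell_z$. For each $z$, the amounts $\tau w_zu_z$ from the successive iterations sum to the final value of $1-w_z$. Summing $\tau V(\cdot,\chi)$ over the iterations therefore gives

$$\chi(L^\circ-L')-\theta(L^\circ+L')\le K\bar V\qquad\text{for both signs }\chi.$$

Since $0\le L-L^\circ\le\sum_zw_zx_z$, inequality (9) implies $|L-L'|\le\theta(L+L')+A+KU$. By the definition of $\hat L$,

$$(1-4\theta)L-2A-KU\le\hat L\le L+KU.$$

Let $\eta=\min\{(L-\hat L)_+,2A\}$. Since $\hat L\ge0$, we have $0\le\eta\le\min\{L,2A\}$. Moreover,

$$-KU\le L-\hat L-\eta\le4\theta L+KU.\tag{10}$$

**Step 4: differences.** Let $\mathsf H=\sum_\mu(\sqrt{q(\mu)}-\sqrt{q'(\mu)})^2$. By Cauchy–Schwarz and $\eta^2\le2AL$,

$$\eta(q)-\eta(q')\le\sqrt{4A\,\mathsf H\,(L(q)+L(q'))}\le\theta\,(L(q)+L(q'))+A\mathsf H/\theta.$$

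By Lemma 12(c) and the triangle inequality, $\mathsf H\le2[\mathrm{KL}(q\|\nu)+\mathrm{KL}(q'\|\nu)]$. Finally, (10) gives

$$(L-\hat L)(q)-(L-\hat L)(q')\le4\theta L(q)+KU(q)+KU(q')+\eta(q)-\eta(q').$$

Substituting (8) and the two preceding bounds proves (4). ∎

### D.2 Proof of Lemma 8

Write $G_I=\sum_{t\in I}[\ell_{z_t}(\nu_t)-\ell_{\tilde z_t}(\nu_t)]$. We show by induction that every call Learn$(I,\nu)$ at height $h$ satisfies, for all $q$,

$$G_I\ge\lambda_hL_I(q)-e^\gamma\tilde L_I(q)-\Gamma_h\mathrm{KL}(q\|\nu)-(|I|-1)\iota.\tag{11}$$

For $h=0$, apply Lemma 12(a) and (b) with $u=e^{-\gamma/2}\ell_{z_t}$, $v=e^\gamma\ell_{\tilde z_t}$ and $\Gamma=4/\gamma$. If $h>0$ and $I_2$ is empty, then (11) is weaker than the induction hypothesis.

Otherwise, abbreviate $\lambda=\lambda_{h-1}$, $\Gamma=\Gamma_{h-1}$ and $Y=(\lambda-5\theta)\hat L-e^\gamma\tilde L_{I_1}$. Apply the induction hypothesis to $I_1$ with comparator $\nu'$, and to $I_2$ with comparator $q$:

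$$\begin{aligned}G_I\ge{}&\lambda L_{I_1}(\nu')-e^\gamma\tilde L_{I_1}(\nu')+\lambda L_{I_2}(q)-e^\gamma\tilde L_{I_2}(q)\\&-\Gamma\big[\mathrm{KL}(\nu'\|\nu)+\mathrm{KL}(q\|\nu')\big]-(|I|-2)\iota.\end{aligned}\tag{12}$$

The definition of $\nu'$ gives the identity

$$(\Gamma+\Delta_0)\big[\mathrm{KL}(\nu'\|\nu)+\mathrm{KL}(q\|\nu')-\mathrm{KL}(q\|\nu)\big]=Y(\nu')-Y(q).$$

So the divergence term in (12), including its minus sign, is at least

$$Y(q)-Y(\nu')-(\Gamma+\Delta_0)\mathrm{KL}(q\|\nu)+\Delta_0\mathrm{KL}(\nu'\|\nu).$$

Apply (4) with $q'=\nu'$, and multiply it by $\lambda-5\theta\in[0,1]$. This gives

$$\begin{aligned}Y(q)-Y(\nu')\ge{}&(\lambda-10\theta)L_{I_1}(q)-\lambda L_{I_1}(\nu')-e^\gamma\tilde L_{I_1}(q)+e^\gamma\tilde L_{I_1}(\nu')\\&-\Delta_0\big[\mathrm{KL}(q\|\nu)+\mathrm{KL}(\nu'\|\nu)\big]-\iota.\end{aligned}$$

On substitution into (12), every term involving $\nu'$ cancels. What remains implies (11).

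At the root, take $q$ to be the point mass at $\mu$. Since $\lambda_H=e^{-\gamma/2}-\gamma/4\ge e^{-\gamma}$ and $T\iota=\xi^2$, we obtain (C2). ∎

### D.3 Proof of Theorem 6

**The counter.** At the end of each dyadic interval within $[T]$, release its total consumption plus Gaussian noise of variance $\sigma^2=2(H+1)d/\varrho$ per coordinate. Each $s_t$ is a sum of at most $H+1$ such releases. So (C1) holds with probability at least $1-\zeta/2$ for

$$E=\sigma\sqrt{2(H+1)\ln(4mT/\zeta)}=\widetilde O(\sqrt d/\epsilon).$$

**Privacy.** Fix two inputs that differ at user $t$. The earlier releases determine all prices, guide requests and distributions $\nu$. Conditional on them, a release for a block that does not contain $t$ has the same distribution on both inputs.

User $t$ enters at most $H+1$ counter releases, each with squared sensitivity at most $2d$. In the sense of Lemma 11(c), their total cost is at most $(H+1)d/\sigma^2=\varrho/2$. The user also enters at most $RH$ summaries, whose total cost is at most $RHJ\cdot18\kappa^2=\varrho/2$. The transcript is therefore $(\epsilon,\delta)$-DP, and Theorem 2 gives JDP.

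**Performance.** There are fewer than $RT$ summaries, and Lemma 7 applies to each one conditionally on the past. With probability at least $1-\zeta/2$, all of them satisfy (4). Lemma 8 then gives (C2) with

$$\Delta=4/\gamma+2H\Delta_0=\widetilde O\big(\sqrt{\ln(2N)}/(\epsilon\gamma^3)\big).$$

For these values of $E$ and $\Delta$, the right side of (2) is $\widetilde O(d\sqrt{\ln(2N)}/(\epsilon\gamma^4))$. Theorem 3 completes the proof. ∎

## E Important Lemmas

**Lemma 11 (Privacy).**

(a) *[18] If each user's output is a function of its own input and a common $(\epsilon,\delta)$-DP transcript, then the outputs are $(\epsilon,\delta)$-JDP.*

(b) *[25] If a bounded score $S$ has sensitivity $s$ and $Q$ is a fixed distribution, then sampling proportionally to $Qe^{\kappa S}$ is $(2\kappa s,0)$-DP.*

(c) *[26] Say that a release has cost $\varrho$ on a pair of inputs if, for every order $a>1$ and all earlier releases, its conditional Rényi divergences in both directions are at most $a\varrho$. An $(\epsilon_0,0)$-DP release has cost $\epsilon_0^2/2$. Gaussian noise of variance $\sigma^2$ on a vector of $\ell_2$ sensitivity $s$ has cost $s^2/(2\sigma^2)$. Costs add under adaptive composition. Total cost $\varrho$ on all neighboring pairs implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-DP.*

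For $\varrho=\epsilon^2/(16\ln(1/\delta))$ and our parameter ranges, the last guarantee implies $(\epsilon,\delta)$-DP.

**Lemma 12 (Divergences).** *Let $q,\nu$ be distributions on a finite set, and let $\Gamma>0$.*

(a) *Every real function $u$ satisfies $u(q)-\Gamma\,\mathrm{KL}(q\|\nu)\le\Gamma\ln\mathbb E_\nu e^{u/\Gamma}$.*

(b) *Functions $u,v$ with values in $[0,2]$ satisfy $\Gamma\ln\mathbb E_\nu e^{(u-v)/\Gamma}\le e^{2/\Gamma}u(\nu)-e^{-2/\Gamma}v(\nu)$.*

(c) *$\sum_\mu(\sqrt{q(\mu)}-\sqrt{\nu(\mu)})^2\le\mathrm{KL}(q\|\nu)$.*

*Proof.* Part (a) is the Gibbs variational inequality, and part (c) is the standard Hellinger bound. For (b), use $\ln a\le a-1$. By the mean value theorem, $\Gamma(e^{(u-v)/\Gamma}-1)=(u-v)e^{s}$ pointwise for some $|s|\le2/\Gamma$, which gives the claim. ∎
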